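\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\def\bbC{\mathbb{C}}
\def\bbO{\mathbb{O}}
\def\bbQ{\mathbb{Q}}
\def\bbR{\mathbb{R}}
\def\bbZ{\mathbb{Z}}
\def\cG{{\cal G}}
\def\cR{{\cal R}}
\def\cS{{\cal S}}
\def\cU{{\cal U}}
\def\cX{{\cal X}}
\def\cY{{\cal Y}}
\def\wtd{\widetilde}
\def\Nd{N_{\rm dec}}
\def\Nc{N_{\rm cont}}
\DeclareMathOperator{\cat}{cat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\T}{T}
\DeclareMathOperator{\UI}{ui}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Choosing Orthonormal Bases for All $k$-Dimensional Subspaces of $\bbR^n$
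Takes Asymptotically $kn$ Continuous Rules When $k$ Is Fixed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant matrix $D$, called a decider, singles out an orthonormal basis matrix $X$ of a subspace through the
requirement that $X^{\T}D$ be positive definite. This basis varies continuously, but it exists only for some subspaces.
We ask how many deciders are needed to serve all $k$-dimensional subspaces of $\bbR^n$, and how many continuous rules
of any kind are needed. It is classical that $k(n-k)+1$ deciders suffice, while for $k\ge3$ the lower bounds from ordinary cohomology fall
short of this by a constant factor. We prove that for $2\le k<n$ both numbers exceed $kn-2^{k+1}k^2\log_2n$.
Thus, for fixed $k$ and $n\to\infty$, both are asymptotic to $kn$, and deciders are asymptotically as economical as any
continuous normalization. The same asymptotic formula follows for the Lusternik--Schnirelmann category of the real Grassmann manifold.
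The main tool is a theorem of Borsuk--Ulam type on the Stiefel manifold, proved with Morava $E$-theory.
\end{abstract}

\medskip
{\small
{\bf Key words.} Orthonormal basis matrix, decider, Stiefel manifold, Grassmann manifold, Borsuk--Ulam theorem,
Lusternik--Schnirelmann category.

\medskip
{\bf Mathematics subject classifications (2010).} 15A23, 55M20, 55M30, 55N22, 65F25
}

\section{Introduction}\label{sec:intro}
In \cite{teli:2023}, Teng and Li studied the normalization
\begin{equation}\label{eq:norm}
X\in\bbO^{n\times k}:=\{X\in\bbR^{n\times k}:X^{\T}X=I_k\},\qquad \cR(X)=\cX,\qquad X^{\T}D\succeq0
\end{equation}
of an orthonormal basis matrix $X$ of a $k$-dimensional subspace $\cX$ of $\bbR^n$. They described the constant matrix
$D\in\bbR^{n\times k}$ as a {\em decider}. The normalization comes from maximizing functions that increase with
$\tr(X^{\T}D)$ by means of an NEPv (nonlinear eigenvalue problem with eigenvector dependency) \cite{luli:2022}.
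It also serves to remove the ambiguity of the basis in accelerated self-consistent-field iterations \cite{luwb:2026}.
When $X^{\T}D$ is nonsingular, \eqref{eq:norm} determines $X$, and the bound of Teng and Li turns convergence of subspaces
into convergence of bases.

For $k<n$, however, every $D$ leaves out the subspaces on which $\det(X^{\T}D)=0$. A method that is to be ready for any subspace
has to keep several deciders and switch among them, or else use some other kind of normalization.
To compare the two options, let $\cG$ be the Grassmann manifold of the $k$-dimensional subspaces of $\bbR^n$.
A {\em continuous rule\/} is a continuous map from an arbitrary subset of $\cG$ to $\bbO^{n\times k}$ that assigns to each subspace
one of its orthonormal basis matrices. We define
\begin{itemize}
\item $\Nd(k,n)$, the least number of matrices $D_j\in\bbR^{n\times k}$ such that, for each $X\in\bbO^{n\times k}$,
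      at least one $X^{\T}D_j$ is nonsingular;
\item $\Nc(k,n)$, the least number of continuous rules whose domains cover $\cG$.
\end{itemize}
Each decider gives a continuous rule, so $\Nc\le\Nd$. We are concerned with the following question:
\begin{equation}\label{eq:question}
\framebox{
\parbox{10.5cm}{How many deciders are needed to give every $k$-dimensional subspace of $\bbR^n$ a uniquely determined
orthonormal basis matrix? Can other continuous normalizations manage with substantially fewer rules?}
}
\end{equation}

Both numbers are familiar under other names. The families counted by $\Nd$ are the lossless rank condensers of
theoretical computer science \cite{fogu:2015}, and a Wronskian argument gives $\Nd\le k(n-k)+1$.
The number $\Nc$ is the Schwarz genus \cite{schw:1966} of the bundle $\bbO^{n\times k}\to\cG$. In the spirit of Smale
\cite{smal:1987}, it counts the branches of any algorithm that computes a basis from a subspace.
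Over $\bbC$ both numbers equal $k(n-k)+1$, because the top power of the first Chern class is nonzero.
Over $\bbR$ this formula fails: a frame found by Vinzant \cite{vinz:2015} gives $\Nd(2,8)\le11$ instead of $13$
(Example~\ref{eg:phase}).

For $k\ge3$, the real lower bounds known to us come from products of characteristic classes. Such products were studied by
Berstein \cite{bers:1976}, Hiller \cite{hill:1980} and Stong \cite{ston:1982} in connection with the
Lusternik--Schnirelmann category of $\cG$. They cannot reach $kn$. By the splitting principle, a nonzero product
$w_1^{a_1}\cdots w_k^{a_k}$ of Stiefel--Whitney classes has all $a_i<2n$. Since also $\sum_iia_i\le kn$, it has at most
$\min\{1+k/2,\,2\sqrt k\}\,n$ factors. Powers of the first rational Pontryagin class give
$\Nc>\lfloor k/2\rfloor\lfloor(n-k)/2\rfloor$, about a quarter of the upper bound. The case $k=2$ is special. It is tied
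to immersions of real projective spaces, where the Brown--Peterson cohomology computations of Astey \cite{aste:1980} and
Davis \cite{davi:1984} lead to lower bounds of the form $2n-O(\log n)$.

Our main result, Theorem~\ref{thm:main}, is that for $2\le k<n$
$$
kn-2^{k+1}k^2\log_2n<\Nc(k,n)\le\Nd(k,n)\le k(n-k)+1.
$$
This answers \eqref{eq:question} to leading order when $k$ is fixed and $n$ is large, and more generally when $2^kk\log n=o(n)$.

The idea behind the lower bound is as follows. The natural obstruction is a multinomial coefficient. It is usually even, and
so invisible modulo $2$, but it contains at most $k\log_2n$ factors of $2$. We work in a regular local ring
in which $2$ is nonzero and has order $2^k-1$, so that each of these factors costs only $O(2^k)$ dimensions.
The idea of trading powers of $2$ for dimensions is due to \cite{aste:1980,davi:1984}. Davis \cite{davi:2018} applied it to
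products of several projective spaces, building on Johnson and Wilson \cite{jowi:1985}.
The ring is Drinfeld's \cite{drin:1974}, and its relation to the cohomology of finite groups is developed in
\cite{grst:1999,hokr:2000}. What we add is a polynomial identity (Lemma~\ref{lm:poly}) that isolates a single multinomial
coefficient, and a way to use it in this ring that works for all $k$ and does not depend on the binary digits of $n$.

{\bf Notation.}
For a matrix $B$, $\cR(B)$ is its column space, $\sigma_i(B)$ its $i$th largest singular value, and $\|B\|_2$ its spectral norm;
$\|\cdot\|_{\UI}$ is any unitarily invariant norm. We write $B\succ0$ ($B\succeq0$) if $B$ is symmetric positive definite (semidefinite).
The orthogonal projector onto $\cX$ is $P_{\cX}$, and $\Theta(\cX,\cY)$ is the diagonal matrix of canonical angles. The metric on $\cG$ is
$\dist(\cX,\cY)=\|\sin\Theta(\cX,\cY)\|_2=\|P_{\cX}-P_{\cY}\|_2$.
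For a vector $\alpha$ of $k$ nonnegative integers, $|\alpha|=\sum_i\alpha_i$, $t^{\alpha}=\prod_it_i^{\alpha_i}$, and
$\binom{|\alpha|}{\alpha}=|\alpha|!/\prod_i\alpha_i!$. The ideal generated by $b_1,\ldots,b_s$ is $(b_1,\ldots,b_s)$.
A map on $\bbO^{n\times k}$ is {\em odd in each column\/} if it changes sign whenever one column of its argument does.
Throughout, $2\le k<n$.

\section{Preliminaries}
We first treat the elementary facts about deciders and continuous rules. We then state the two results from topology and algebra
on which the lower bound rests.

\subsection{Deciders and continuous rules}
If $\rank(P_{\cX}D)=k$, the unique solution of \eqref{eq:norm} is $X=P_{\cX}D(D^{\T}P_{\cX}D)^{-1/2}$. It is continuous in $\cX$,
and its variation is bounded as follows.

\begin{lemma}[{\cite[Theorem~3.1]{teli:2023}}]\label{lm:TL}
Let $X,\wtd X\in\bbO^{n\times k}$ satisfy $X^{\T}D\succ0$ and $\wtd X^{\T}D\succ0$. Then
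$$
\|X-\wtd X\|_{\UI}\le\sqrt2\left(1+\frac{2\|D\|_2}{\sigma_k(X^{\T}D)+\sigma_k(\wtd X^{\T}D)}\right)
\|\sin\Theta(\cR(X),\cR(\wtd X))\|_{\UI}.
$$
\end{lemma}

The next lemma is classical; see \cite{fogu:2015,guko:2016} for constructions of this type.

\begin{lemma}\label{lm:wronski}
$\Nd(k,n)\le k(n-k)+1$.
\end{lemma}

\begin{proof}
Let $v(t)=[1,t,\ldots,t^{n-1}]^{\T}$ and $D(t)=[v(t),v'(t),\ldots,v^{(k-1)}(t)]$. For $X\in\bbO^{n\times k}$,
$\det(X^{\T}D(t))$ is the Wronskian of $k$ linearly independent polynomials of degree less than $n$. A change of basis
multiplies it by a nonzero constant, so we may assume that the polynomials have distinct degrees $n_1,\ldots,n_k$.
The Wronskian then has degree exactly $\sum_in_i-k(k-1)/2\le k(n-k)$, its leading coefficient being a nonzero multiple
of $\prod_{i<j}(n_j-n_i)$. Hence the matrices $D(t_j)$ at any $k(n-k)+1$ distinct real points will do.
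\end{proof}

\begin{lemma}\label{lm:rules}
If the domains of $m$ continuous rules cover $\cG$, then there is a continuous map $f:\bbO^{n\times k}\to\bbR^m$ that is
odd in each column and has no zero.
\end{lemma}

\begin{proof}
Let $X_j:\cS_j\to\bbO^{n\times k}$ be one of the rules. For each $\cY\in\cS_j$ choose $0<\rho_{\cY}\le1/2$ such that
$\|X_j(\cY')-X_j(\cY)\|_2\le1/2$ whenever $\cY'\in\cS_j$ and $\dist(\cY,\cY')<2\rho_{\cY}$.
Let $\cU_j\supseteq\cS_j$ be the union of the open balls in $\cG$ with centers $\cY$ and radii $\rho_{\cY}$. Take a locally finite partition of
unity $\{\lambda_{\cY}\}$ on $\cU_j$ subordinate to these balls, and put
$$
D_j(\cX)=\sum_{\cY}\lambda_{\cY}(\cX)X_j(\cY)\qquad\mbox{for $\cX\in\cU_j$}.
$$
Given $\cX=\cR(X)\in\cU_j$, choose $\cY$ with the largest radius among those with $\lambda_{\cY}(\cX)>0$. The other such centers
are at distance less than $2\rho_{\cY}$ from $\cY$, so $\|D_j(\cX)-X_j(\cY)\|_2\le1/2$. Also
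$\sigma_k(X^{\T}X_j(\cY))\ge\sqrt3/2$. Thus $X^{\T}D_j(\cX)$ is nonsingular.

Choose a continuous function $\delta_j$ on $\cG$ that is positive on $\cU_j$ and zero elsewhere. Set
$f_j(X)=\delta_j(\cX)\det(X^{\T}D_j(\cX))$ if $\cX=\cR(X)\in\cU_j$, and $f_j(X)=0$ otherwise. The determinant is bounded,
so $f_j$ is continuous. The map $f=(f_1,\ldots,f_m)$ has the required properties.
\end{proof}

\subsection{Morava $E$-theory}
Let $\Gamma\cong(\bbZ/2)^k$ be the group of the matrices $g=\diag(g_1,\ldots,g_k)$ with $g_i=\pm1$. For $a\in\{0,1\}^k$, let $L_a$ be the
one-dimensional complex representation on which $g$ acts by $\prod_ig_i^{a_i}$. Indices $a$ are added modulo $2$,
$e_i$ is the $i$th unit vector, and ${\bf 1}=e_1+\cdots+e_k$.

Let $\kappa$ be an algebraic closure of the field with two elements, and let $W(\kappa)$ be its ring of Witt vectors, a complete discrete
valuation ring of characteristic $0$. We write $E$ for Morava $E$-theory of height $k$ over $\kappa$. The facts that we need about it are standard.

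\begin{lemma}[{\cite{rezk:1998}, \cite[section~5]{hokr:2000}}]\label{lm:E}
\begin{enumerate}[{\rm (a)}]
\item $E$ is a multiplicative, complex oriented, $2$-periodic cohomology theory. Its coefficients vanish in odd degrees, and
      $E^0=W(\kappa)[[u_1,\ldots,u_{k-1}]]$. Complex vector bundles have Thom isomorphisms and Euler classes, which we place
      in degree $0$. The Euler class is multiplicative on direct sums, and it vanishes if the bundle has a section without zeros.
\item The Euler class of a tensor product of line bundles is given by a formal group law $+_F$ over $E^0$, the universal
      deformation of a formal group law of height $k$ over $\kappa$. In particular, modulo the maximal ideal of $E^0$, the series
      $[2](T):=T+_FT$ is $T^{2^k}$ times a unit of $\kappa[[T]]$.
\item $E^*(B\Gamma)$ vanishes in odd degrees, and
      $$
      A:=E^0(B\Gamma)=E^0[[z_1,\ldots,z_k]]\big/\big([2](z_1),\ldots,[2](z_k)\big),
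      $$
      where $z_i$ is the Euler class of $L_{e_i}$. This ring is a finitely generated free $E^0$-module.
\end{enumerate}
\end{lemma}

Let $z_a\in A$ be the Euler class of $L_a$. It is the formal sum of those $z_i$ for which $a_i=1$, and
$z_a+_Fz_b=z_{a+b}$. We put
\begin{equation}\label{eq:yDelta}
y=z_{\bf 1}=z_1+_F\cdots+_Fz_k,\qquad\Delta=\prod_{a\ne0}z_a.
\end{equation}

\subsection{Level structures}
Let $\Pi(T)=\prod_{a\in\{0,1\}^k}(T-z_a)$. Weierstrass division in $A[[T]]$ gives
\begin{equation}\label{eq:division}
[2](T)=\Pi(T)U(T)+\varrho(T),
\end{equation}
where $\varrho$ is a polynomial of degree less than $2^k$. Let $J$ be the ideal of $A$ generated by the coefficients of $\varrho$, and let
$$
R=A/J.
$$
This is Drinfeld's ring of deformations with a level structure on the $2$-torsion. We use the same symbol for an element of $A$ and its image in $R$.

\begin{lemma}[{\cite[Proposition~4.3]{drin:1974}}; see also {\cite{stri:1997}}]\label{lm:drinfeld}
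$R$ is a regular local ring of dimension $k$ with residue field $\kappa$, and $z_1,\ldots,z_k$ generate its maximal ideal $\mathfrak m$.
\end{lemma}

In particular, $z_1^d,\ldots,z_k^d$ is a regular sequence in $R$ for every $d\ge1$. We need three further consequences.

\begin{lemma}\label{lm:R}
\begin{enumerate}[{\rm (a)}]
\item In $R$, the element $2$ is $\Delta$ times a unit.
\item In $A$, we have $\Delta J=0$.
\item Let $c\ge0$ and $d\ge1$ be integers such that $\alpha_i:=d-1-2^{k-i}c\ge0$ for $1\le i\le k$. Then
      $\Delta^cz^{\alpha}\notin(z_1^d,\ldots,z_k^d)R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Reducing \eqref{eq:division} modulo the maximal ideal and using Lemma~\ref{lm:E}(b), we see that $U(0)$ is a unit.
Over $R$ we have $\varrho=0$, and the coefficient of $T$ in \eqref{eq:division} gives $2=-U(0)\Delta$.

(b) We first check that $A$ has no nonzero nilpotent element. Let $w(T)\,dT$, with $w(0)=1$, be the invariant differential of the formal group.
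From $w([2](T))\,[2]'(T)=2w(T)$ we see that $[2]'(z_i)$ is $2$ times a unit. The same then holds for the derivative at $z_i$
of the Weierstrass polynomial of $[2](T)$. Hence $A[1/2]$ is \'etale over the domain $E^0[1/2]$, and so it is reduced.
Being free over $E^0$, the ring $A$ embeds in $A[1/2]$.

Now let $\mathfrak p$ be a prime ideal of $A$ with $\Delta\notin\mathfrak p$. The $2^k$ elements $z_a$ are distinct in the domain
$A/\mathfrak p$, since $z_a=z_b$ would give $z_{a+b}=[2](z_a)=0$. By \eqref{eq:division} they are all roots of $\varrho$, whose degree
is less than $2^k$. So $J\subseteq\mathfrak p$. It follows that $\Delta J$ lies in every prime ideal of $A$, and therefore $\Delta J=0$.

(c) Let $I=(z_1^d,\ldots,z_k^d)R$, and let $\gr(R/I)$ be the graded ring associated with the powers of $\mathfrak m$. Sending $\zeta_i$ to the class
of $z_i$ defines a surjection
$$
\kappa[\zeta_1,\ldots,\zeta_k]/(\zeta_1^d,\ldots,\zeta_k^d)\longrightarrow\gr(R/I).
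$$
By Lemma~\ref{lm:drinfeld}, $R/I$ has length $d^k$, so this map is an isomorphism. The element $\Delta^cz^{\alpha}$ lies in
$\mathfrak m^{k(d-1)}$, and its class in that degree is the image of
$$
\zeta^{\alpha}\prod_{a\ne0}(a_1\zeta_1+\cdots+a_k\zeta_k)^c.
$$
Exactly $2^{k-i}$ vectors $a$ have their first nonzero entry in position $i$. The lexicographically leading monomial of this
polynomial is therefore $(\zeta_1\cdots\zeta_k)^{d-1}$, with coefficient $1$. Hence the class is nonzero.
\end{proof}

\section{Main result}\label{sec:main}
Our answer to \eqref{eq:question} is the following.

\begin{theorem}\label{thm:main}
For $2\le k<n$,
\begin{equation}\label{eq:main}
kn-2^{k+1}k^2\log_2n<\Nc(k,n)\le\Nd(k,n)\le k(n-k)+1.
\end{equation}
In particular, $\Nc(k,n)/(kn)\to1$ and $\Nd(k,n)/(kn)\to1$ as $n\to\infty$ if $k$ is fixed or, more generally,
if $2^kk\log n=o(n)$.
\end{theorem}

The lower bound comes from a theorem of Borsuk--Ulam type.

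\begin{theorem}\label{thm:BU}
Let $2\le k<n$ and
\begin{equation}\label{eq:m}
1\le m\le kn-2^{k+1}k^2\log_2n.
\end{equation}
Then every continuous map $f:\bbO^{n\times k}\to\bbR^m$ that is odd in each column has a zero.
\end{theorem}

Slightly above the threshold, the deciders can be chosen so that the coefficient in Lemma~\ref{lm:TL} is polynomial in $n$. This
complement needs only a standard net argument.

\begin{theorem}\label{thm:cond}
There is an absolute constant $C$ with the following property. Let $\epsilon>0$, let $N\ge(1+\epsilon)k(n-k)$ be an integer, and put
$\tau=(C\sqrt{kn})^{-1-1/\epsilon}$. Then there are $D_1,\ldots,D_N\in\bbR^{n\times k}$ with $\|D_j\|_2=1$ such that the sets
$\cS_j=\{\cX\in\cG:\sigma_k(P_{\cX}D_j)\ge\tau\}$ cover $\cG$. For $\cX,\wtd\cX\in\cS_j$, the basis matrices selected by $D_j$ satisfy
\begin{equation}\label{eq:lip}
\|X-\wtd X\|_{\UI}\le\sqrt2\,(1+1/\tau)\,\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}.
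\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
\item For fixed $k$ and $\epsilon$ and large $n$, the theorems describe a sharp transition. No family of at most $(1-\epsilon)kn$ continuous rules
      serves all subspaces, however poorly conditioned the rules may be. With $\lceil(1+\epsilon)kn\rceil$ deciders, all subspaces are
      served, with Lipschitz constants polynomial in $n$.
\item Nothing is assumed about the shape of the domains of the rules. The lower bound therefore covers any strategy for
      pivoting or switching that depends on the subspace.
\item The logarithm in Theorem~\ref{thm:BU} is necessary for every $k\ge2$; see Example~\ref{eg:log}. We do not know whether it is
      necessary in Theorem~\ref{thm:main}.
\end{enumerate}
\end{remark}

We prove Theorem~\ref{thm:BU} by showing that an Euler class is nonzero. Subsection~\ref{ssec:alg} does this in a quotient of $R$,
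and subsection~\ref{ssec:top} carries the conclusion over to a product of spheres.

\subsection{Nonvanishing in Drinfeld's ring}\label{ssec:alg}

\begin{lemma}\label{lm:poly}
Let $\alpha$ and $r$ be vectors of $k$ nonnegative integers with $|r|\le|\alpha|$, and let $s=t_1+\cdots+t_k$.
Then, in $\bbZ[t_1,\ldots,t_k]$,
$$
\binom{|\alpha|}{\alpha}\,t^{\alpha}\in\big(s^{|\alpha|-|r|},\ t_1^{\alpha_1+r_1+1},\ldots,\ t_k^{\alpha_k+r_k+1}\big).
$$
\end{lemma}

\begin{proof}
Regard $\binom{x}{q}=x(x-1)\cdots(x-q+1)/q!$ as a polynomial in $x$, and let
$$
h(\beta)=\prod_{i=1}^k\binom{\alpha_i+r_i-\beta_i}{r_i}.
$$
This polynomial has degree $|r|$ and takes integer values at integer points. It satisfies $h(\alpha)=1$, and it vanishes at every integer
point $\beta$ with $\alpha_i<\beta_i\le\alpha_i+r_i$ for some $i$. Consider
$$
H:=h\Big(t_1\frac{\partial}{\partial t_1},\ldots,t_k\frac{\partial}{\partial t_k}\Big)s^{|\alpha|}
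=\sum_{|\beta|=|\alpha|}h(\beta)\binom{|\beta|}{\beta}t^{\beta}.
$$
The differential operator has order $|r|$, so $s^{|\alpha|-|r|}$ divides $H$ in $\bbQ[t_1,\ldots,t_k]$. Since $H$ has integer
coefficients and $s$ is monic in $t_1$, the quotient has integer coefficients too.

If $|\beta|=|\alpha|$ and $\beta\ne\alpha$, then $\beta_i>\alpha_i$ for some $i$. So either $h(\beta)=0$, or $t^{\beta}$ is divisible by
$t_i^{\alpha_i+r_i+1}$. The one remaining term of $H$ is $\binom{|\alpha|}{\alpha}t^{\alpha}$.
\end{proof}

For instance, for $\alpha=(2,1)$ and $r=(0,1)$ the identity reads $(t_1+t_2)^2(2t_1-t_2)=2t_1^3+3t_1^2t_2-t_2^3$.

\begin{lemma}\label{lm:nonzero}
Assume \eqref{eq:m}, and let $d=\lfloor n/2\rfloor$. There is an integer $M\ge m/2$ such that
$$
\Delta^ky^M\notin(z_1^d,\ldots,z_k^d)R.
$$
\end{lemma}

\begin{proof}
Put
$$
c=\lfloor k\log_2n\rfloor,\qquad r_i=2^{k-i}c,\qquad\alpha_i=d-1-r_i,\qquad M=|\alpha|-|r|.
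$$
By \eqref{eq:m}, $n>2^{k+1}k\log_2n\ge4r_1$. Thus $d\ge2r_1$, and all $\alpha_i$ are nonnegative. Since
$|r|=(2^k-1)c$, $2(d-1)\ge n-3$ and $k\ge2$,
\begin{align*}
2M=2k(d-1)-4(2^k-1)c&\ge kn-3k-4(2^k-1)k\log_2n\\
&\ge kn-2^{k+2}k\log_2n\ \ge\ m.
\end{align*}

Let $2^{\nu}$ be the largest power of $2$ dividing $\binom{|\alpha|}{\alpha}$, and let $b(q)$ be the number of ones in the binary
expansion of $q$. Legendre's formula gives $\nu=\sum_ib(\alpha_i)-b(|\alpha|)$. As $b(\alpha_i)\le\log_2(\alpha_i+1)\le\log_2d$, we
obtain $\nu+k\le k\log_2(2d)\le k\log_2n$, and hence
\begin{equation}\label{eq:nu}
\nu+k\le c.
\end{equation}

By \eqref{eq:yDelta}, $y$ is $z_1+\cdots+z_k$ plus a power series in the $z_i$ of order at least two. Assigning each monomial of that
series to a variable that divides it, we can write
$$
y=\varepsilon_1z_1+\cdots+\varepsilon_kz_k
$$
with units $\varepsilon_i$ of $R$. Let $I=(z_1^d,\ldots,z_k^d)R$. Substitute $t_i=\varepsilon_iz_i$ in Lemma~\ref{lm:poly}. Odd
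integers are units of $R$, and so
$$
2^{\nu}z^{\alpha}\in y^MR+I.
$$
Suppose that $\Delta^ky^M\in I$. Then $2^{\nu}\Delta^kz^{\alpha}\in I$. By Lemma~\ref{lm:R}(a) and \eqref{eq:nu}, it follows that
$\Delta^cz^{\alpha}\in I$. This contradicts Lemma~\ref{lm:R}(c).
\end{proof}

\subsection{Passing to a product of spheres}\label{ssec:top}
Let $V_i=L_{e_i}^{\oplus d}$, with unit sphere $S(V_i)$, and let
$$
Y=S(V_1)\times\cdots\times S(V_k).
$$
Thus $Y=(S^{2d-1})^k$, and $\Gamma$ acts freely by changing the signs of the factors. For a $\Gamma$-space $Z$, we write
$E^*_{\Gamma}(Z)$ for the $E$-cohomology of its Borel construction, and use a tilde for the reduced theory. These groups are $A$-modules, and
$E^*_{\Gamma}(Y)=E^*(Y/\Gamma)$. The classes $z_i^d$ vanish on $Y$. The next lemma says that there are no other relations, up to a
power of $\Delta$ that does not depend on $d$.

\begin{lemma}\label{lm:koszul}
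If $\omega\in A$ maps to zero in $E^0_{\Gamma}(Y)$, then $\Delta^{k-1}\omega\in(z_1^d,\ldots,z_k^d)A$.
\end{lemma}

\begin{proof}
Let $H_p$, for $0\le p\le k$, be the homology of the Koszul complex of $z_1^d,\ldots,z_k^d$ with coefficients in $A$.
By Lemma~\ref{lm:R}(b), multiplication by $\Delta$ on $A$ factors into $A$-linear maps $A\to R\to A$. The Koszul complex
with coefficients in $R$ has no homology in positive degrees, because the sequence is regular in $R$. Therefore
\begin{equation}\label{eq:killH}
\Delta H_p=0\qquad\mbox{for $p\ge1$}.
\end{equation}

Let $S^V$ denote the one-point compactification of a representation $V$, and let $C_i$ be the mapping cone of the inclusion
$S^0=\{0,\infty\}\to S^{V_i}$. The cofiber sequence $S(V_i)_+\to S^0\to S^{V_i}$ identifies $C_i$ with the suspension
$\Sigma S(V_i)_+$, up to equivariant homotopy. Hence $C_1\wedge\cdots\wedge C_k\simeq\Sigma^kY_+$.

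Each $C_i$ contains $S^{V_i}$, with quotient $S^1$. The product of these two-step filtrations is a filtration
$Z_0\subset\cdots\subset Z_k=C_1\wedge\cdots\wedge C_k$ in which, with $Z_{-1}$ a point,
$$
Z_{k-p}/Z_{k-p-1}=\bigvee_{K\subseteq\{1,\ldots,k\},\ |K|=p}\Sigma^{k-p}S^{V_K},\qquad V_K=\bigoplus_{i\in K}V_i.
$$
Up to sign, the map $Z_k\to Z_k/Z_{k-1}=S^k$ is the $k$-fold suspension of the map from $Y$ to a point.

Applying $\wtd E^*_{\Gamma}$ gives a spectral sequence of $A$-modules with columns $p=0,\ldots,k$, whose $q$th differential
lowers $p$ by $q$. By the Thom isomorphism, each wedge summand contributes a free $E^*(B\Gamma)$-module of rank one. The first differential is
the signed sum of the restrictions along $S^{V_{K\setminus\{i\}}}\to S^{V_K}$, and such a restriction is multiplication by the
Euler class $z_i^d$ of $V_i$. So, apart from the periodicity, the first page is the Koszul complex, and column $p$ of the second page is $H_p$.

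The kernel of $A\to E^0_{\Gamma}(Y)$ consists of the elements of column $0$ that eventually become boundaries. It therefore has a
filtration
$$
(z_1^d,\ldots,z_k^d)A=B_1\subseteq B_2\subseteq\cdots\subseteq B_k,
$$
where $B_p/B_{p-1}$ is the image of the $p$th differential coming from column $p$. This image is a subquotient of $H_p$.
By \eqref{eq:killH}, $\Delta B_p\subseteq B_{p-1}$ for $2\le p\le k$, and so $\Delta^{k-1}B_k\subseteq B_1$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:BU}]
Suppose that $f$ has no zero. The Stiefel manifold is a closed subset of the set $(S^{n-1})^k$ of the matrices
$X=[x_1,\ldots,x_k]$ with unit columns. Extend $f$ continuously to this set by Tietze's theorem, and replace the extension by
$2^{-k}\sum_{g\in\Gamma}\det(g)f(Xg)$. The result, still denoted by $f$, is unchanged on $\bbO^{n\times k}$ and satisfies
$f(Xg)=\det(g)f(X)$ everywhere. The map
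$$
\Phi(X)=\Big(\big(x_i^{\T}x_j\big)_{i<j},\ f(X)\Big)
$$
has no zero on $(S^{n-1})^k$.

Take $d$ and $M$ from Lemma~\ref{lm:nonzero}. Restrict $\Phi$ to $Y$ by means of $\bbC^d=\bbR^{2d}\subseteq\bbR^n$, and enlarge its target
by means of $\bbR\subset\bbC$ and $\bbR^m\subseteq\bbR^{2M}=\bbC^M$. We obtain an equivariant map without zeros from $Y$ to the complex representation
$$
V=\Big(\bigoplus_{i<j}L_{e_i+e_j}\Big)\oplus L_{\bf 1}^{\oplus M}.
$$
This is a section without zeros of the bundle $(Y\times V)/\Gamma\to Y/\Gamma$. So the Euler class
$y^M\prod_{i<j}z_{e_i+e_j}$ maps to zero in $E^0_{\Gamma}(Y)$, and its multiple $\Delta y^M$ does too. By Lemma~\ref{lm:koszul},
$\Delta^ky^M\in(z_1^d,\ldots,z_k^d)A$. Passing to $R$, we contradict Lemma~\ref{lm:nonzero}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lm:rules} and Theorem~\ref{thm:BU}, the positive integer $m=\Nc(k,n)$ cannot satisfy \eqref{eq:m}. This is the first inequality in
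\eqref{eq:main}. The second holds because each decider gives a continuous rule, and the third is Lemma~\ref{lm:wronski}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Let $q=k(n-k)$. We use three known estimates. For an absolute constant $C_0\ge1$ and any $0<\tau\le1$, the space $\cG$ has a $\tau$-net
of at most $(C_0/\tau)^q$ points \cite{szar:1998}. A $k\times k$ matrix $G$ with independent standard Gaussian entries satisfies
$\Pr\{\sigma_k(G)\le t\}\le2.35\sqrt k\,t$ \cite{sast:2006}. An $n\times k$ matrix $D$ with such entries has expected spectral norm at most $2\sqrt n$
\cite{dasz:2001}, and so $\Pr\{\|D\|_2\le4\sqrt n\}\ge1/2$.

Take $C=40C_0$. Draw $N$ independent Gaussian $n\times k$ matrices, each conditioned on having norm at most $4\sqrt n$, and scale them to norm one
to obtain $D_1,\ldots,D_N$. For a fixed $\cX=\cR(X)$ and an unconditioned Gaussian $D$, the matrix $X^{\T}D$ is Gaussian and
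$\sigma_k(P_{\cX}D)=\sigma_k(X^{\T}D)$. Hence
$$
\Pr\{\sigma_k(P_{\cX}D_j)\le2\tau\}\le2\cdot2.35\sqrt k\cdot8\sqrt n\,\tau<40\sqrt{kn}\,\tau.
$$
The probability that this event occurs for all $j$ at some point of the net is less than
$$
(C_0/\tau)^q\big(40\sqrt{kn}\,\tau\big)^N\le\big(C\sqrt{kn}\big)^N\tau^{N-q}\le1,
$$
because $(N-q)(1+1/\epsilon)\ge N$. So the $D_j$ can be chosen with $\max_j\sigma_k(P_{\cX}D_j)>2\tau$ throughout the net. This function of
$\cX$ has Lipschitz constant at most $1$, and so it is at least $\tau$ on all of $\cG$. Lemma~\ref{lm:TL} now gives \eqref{eq:lip}.
\end{proof}

\section{Examples and consequences}\label{sec:eg}
The first example shows that the real count can be smaller than the complex one.

\begin{example}\label{eg:phase}
Let $k=2$ and identify $\bbR^{2d}$ with $\bbC^d$. Suppose that $a_1,\ldots,a_N\in\bbC^d$ do phase retrieval, that is, the numbers
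$|a_j^*v|$ determine each $v\in\bbC^d$ up to a factor of modulus one. Let $D_j=[a_j,{\rm i}a_j]$, read as a real $2d\times2$ matrix.
For $X=[x_1,x_2]$,
$$
4\det(X^{\T}D_j)=|a_j^*(x_1-{\rm i}x_2)|^2-|a_j^*(x_1+{\rm i}x_2)|^2.
$$
If all these determinants vanish, then $x_1+{\rm i}x_2=e^{{\rm i}\theta}(x_1-{\rm i}x_2)$ for some real $\theta$. This means that
$\sin(\theta/2)\,x_1=\cos(\theta/2)\,x_2$, which is impossible for $X\in\bbO^{2d\times2}$. Thus $\Nd(2,2d)\le N$.
The eleven vectors in $\bbC^4$ of \cite{vinz:2015} give $\Nd(2,8)\le11$, whereas $k(n-k)+1=13$.
\end{example}

The second shows that, for fixed $k$, the error term in Theorem~\ref{thm:BU} has the right order.

\begin{example}\label{eg:log}
Let $n=2^t>k$. The binary expansion of $n-1$ has $t$ ones, so by Cohen's theorem \cite{cohe:1985} the projective space $\bbR P^{n-1}$
immerses in $\bbR^{2(n-1)-t}$. The sum of its tangent bundle and a trivial line is the sum of $n$ copies of the tautological line bundle.
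The immersion embeds this sum in a trivial bundle of rank $2n-1-t$. In other words, there is a continuous map
$\mu:S^{n-1}\times\bbR^n\to\bbR^{2n-1-t}$ that is odd in its first argument, and linear and injective in its second.

Regard vectors as the coefficient vectors of polynomials, and let $f(X)$ be the product of the polynomials
$\mu(x_1,x_2),x_3,\ldots,x_k$. Then $f$ is continuous and odd in each column, it has no zero, and it has
$k(n-1)+1-\log_2n$ components. So the logarithmic term in \eqref{eq:m} cannot be replaced by $o(\log n)$.
\end{example}

Let $\cat(\cG)$ be the Lusternik--Schnirelmann category of $\cG$, counted as the least number of open sets, each contractible in $\cG$,
that cover $\cG$. The following corollary determines it to leading order for every fixed $k\ge2$.

\begin{corollary}\label{cor:cat}
For $2\le k<n$,
$$
kn-2^{k+1}k^2\log_2n<\cat(\cG)\le k(n-k)+1.
$$
Consequently, if $\phi$ is smooth on $\bbO^{n\times k}$ and $\phi(XQ)=\phi(X)$ for all $Q\in\bbO^{k\times k}$, then its KKT points have
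more than $kn-2^{k+1}k^2\log_2n$ distinct column spaces.
\end{corollary}

\begin{proof}
By homotopy lifting, every open set that is contractible in $\cG$ carries a continuous rule. Thus $\cat(\cG)\ge\Nc(k,n)$.
The upper bound is the usual one, the dimension plus one. Finally, $\phi$ induces a smooth function on $\cG$, which has at least $\cat(\cG)$
critical points by the Lusternik--Schnirelmann theorem.
\end{proof}

These KKT points are the solutions of the NEPv associated with $\phi$ \cite[section~2]{luli:2022}. No nondegeneracy is assumed of them.

Theorem~\ref{thm:BU} also gives real solutions to two systems of polynomial equations, with no genericity assumption on the data.

\begin{corollary}
Let $2\le k<n$, and let $m$ satisfy \eqref{eq:m}.
\begin{enumerate}[{\rm (a)}]
\item Given $m$ subspaces of codimension $k$ in $\bbR^n$, some real $k$-dimensional subspace meets each of them nontrivially.
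\item Every subspace of codimension $m$ in $(\bbR^n)^{\otimes k}$ contains a tensor $x_1\otimes\cdots\otimes x_k$ with
      $x_1,\ldots,x_k$ orthonormal.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), write the subspaces as the null spaces of $D_1^{\T},\ldots,D_m^{\T}$, and apply Theorem~\ref{thm:BU} with $f_j(X)=\det(X^{\T}D_j)$.
For (b), let $f_j(X)$ be the value at $x_1\otimes\cdots\otimes x_k$ of the $j$th linear form defining the subspace.
\end{proof}

\section{Concluding remarks}
The bound of Teng and Li \cite{teli:2023} describes how the basis selected by one decider varies. We have determined, to leading
order for fixed $k$ and large $n$, how many deciders it takes for the full-rank case of their bound to be available at every
$k$-dimensional subspace of $\bbR^n$. The number is $kn-O(\log n)$, with a constant that depends on $k$. Arbitrary continuous rules
can save at most $O(\log n)$ of them.

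Three questions remain open. First, our lower bound gives nothing once $k\ge\log_2n$. For large $k\le n/2$ in that range, the
bounds recalled in section~\ref{sec:intro} leave a gap of a factor of about four. Second, we have not determined $\Nd$ and $\Nc$ exactly,
and we do not know whether they are always equal. Third, Teng and Li also treat rank-deficient $X^{\T}D$. This suggests asking how many
matrices $D_j$ of rank $r<k$ are needed so that every $X\in\bbO^{n\times k}$ has $\rank(X^{\T}D_j)=r$ for some $j$.
Our proof relies on a single determinant for each decider and does not cover that case.

\end{document}
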